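# Policy Targeting under Anonymous Network Interference: Removing the Exponential Cost of Degree by Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how large a network experiment must be to learn whom to treat. The regret bound of Viviano (2020) is inversely proportional to the probability of the rarest exposure. Under independent assignment, that probability is exponentially small in the maximum degree $J$. I construct a randomization that removes this factor on every network. It requires the researcher to control assignment and to know the neighbors of the $n$ sampled units beforehand. Suppose that interference is anonymous and limited to neighbors, outcomes have three moments, and units more than two steps apart are mutually independent. For a policy class of VC dimension $v$, regret is then $O(J\sqrt{v\log J/n})$, apart from any discrepancy between the sample and the target population. On regular expander networks, and for a class of cutoff rules, no experiment and decision rule achieve a better order. With independent assignment on a regular network, every rule needs a sample exponential in $J$ in the worst case.

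*Keywords:* Experimental Design, Treatment Choice, Spillovers, Minimax Regret.
*JEL Codes:* C14, C31, C44, C93.

## 1 Introduction

A researcher runs one experiment on a network and must then recommend which individuals to treat. How many participants does she need? In the insurance experiment of Cai et al. (2015), for example, a farmer's decision responds to the number of her friends who attended an information session. Different policies produce different numbers, so the experiment must be informative about all of them.

Viviano (2020) analyzes this problem with Network Empirical Welfare Maximization (NEWM). His main result, Theorem 4.2, bounds the expected regret by

$$
\frac{\bar C}{\delta}\sqrt{\frac vn}+2\mathcal K. \tag{1}
$$

Here $v$ is the VC dimension of the policy class, $\mathcal K$ is the discrepancy between sample and target, and $\bar C$ depends on the maximum degree $J$, among other things. The overlap constant $\delta$ bounds from below the propensity score of every exposure, meaning every pair of own treatment and number of treated neighbors.

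Treatments in that theorem are independent given covariates. Hence, if the propensity score is correctly specified and some sampled unit has $J$ neighbors, then $\delta\le2^{-(J+1)}$. The bound is uninformative once $J$ exceeds $\log_2n$.

This paper extends the theorem to dependent assignments and constructs one under which $\delta$ disappears. We call it the *priority design*. We keep the anonymous interference model, the welfare criterion and the third-moment condition, and we place no restriction on the shape of spillovers. There are three main results.

First, on every network, the priority design followed by empirical welfare maximization has regret at most

$$
C\,\Gamma\,(J+1)\sqrt{\frac{v\log(e(J+1))}{n}}+2\mathcal K \tag{2}
$$

when units more than two steps apart are mutually independent (Theorem 4.2 below). The constant $C$ is universal, and $\Gamma$ is the scale of outcomes. Dependence of longer range adds a term that does not involve the design. The randomization uses neither the covariates nor the policy class.

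Second, the rate is minimax over experiments and decision rules jointly (Theorem 4.3). For a class of cutoff rules, we prove a matching lower bound, including the logarithm. It holds on every $J$-regular network whose nontrivial eigenvalues are at most $3\sqrt J$ in absolute value. For fixed $J\ge3$, almost all large $J$-regular networks are of this kind.

Third, changing the assignment is necessary. On any $J$-regular network with independent assignment, every rule has worst-case regret at least a constant times $\min\{1,\sqrt{2^J/n}\}$, provided that treating everyone and treating no one are feasible policies (Theorem 4.4). The sample size needed for a small regret $\epsilon$ thus falls from at least order $2^J/\epsilon^2$ to order $vJ^2\log J/\epsilon^2$.

Section 2 explains the idea informally. Section 3 gives the assumptions and the design, and Section 4 the regret bounds. Section 5 covers computation. Section 6 replaces bounded degree by a moment condition on neighborhood sizes. Section 7 concludes, and the Appendix contains all proofs.

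### 1.1 Related literature

We follow the regret approach to treatment choice of Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021). The closest work is Viviano (2020), from which we take the model and the form of the estimator. Its published version (Viviano, 2025) allows coarsened exposures and has a bound of order $\delta^{-1}J^{3/2}\sqrt{v\log J/n}$ under two-step dependence. Ananth (2026) studies global allocation rules without a bound on the maximum degree, under Bernoulli assignment and an overlap condition. Zhang and Imai (2023) and Cortez-Rodriguez et al. (2023) avoid exponentially large weights by assuming additive or low-order spillovers. We make no such assumption.

Designs for interference include graph clustering (Ugander et al., 2013), randomized saturation across separate groups (Baird et al., 2018), ego clusters (Saint-Jacques et al., 2019) and independent sets (Cai et al., 2024). Our construction owes most to the conflict graph design of Kandiros et al. (2024). There, units request exposures at random, an ordering settles conflicts, and the estimator weights the successful requests. We borrow all three devices.

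The conflict graph design estimates one prespecified contrast, with variance $O(J^2/n)$ for the global effect. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for such effects. Targeting requires all $2(J+1)$ exposures at once. Our new step is to grant requests that partly conflict and to order them by how much conflict they tolerate. This covers all exposures at the same variance order $J^2/n$.

## 2 The experiment: a stylized description

This section is informal and considers a $J$-regular network.

**Reserving neighborhoods.** Independent coin flips leave almost every unit with a count of treated neighbors close to its mean. One remedy is to select units with disjoint neighborhoods and impose an exposure on each. A selected unit can exclude about $J^2$ others, and the selected units must be divided among about $J$ counts. This leaves $n/J^3$ observations per count.

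**Sharing neighborhoods.** Under anonymous interference, disjointness is more than we need. A unit that should have $s$ treated neighbors can let other units fix the treatments of any $\min\{s,J-s\}$ of its neighbors and still reach $s$ exactly. Extreme counts tolerate little conflict, but there are few of them. We therefore serve them first.

Suppose that each unit requests each count with probability $c/J^2$. A request that tolerates $t$ conflicts is preceded by about $t+1$ possible requests from each of about $J^2$ nearby units. It meets about $c(t+1)$ conflicts on average, so for small $c$ it usually succeeds. Every count then receives about $n/J^2$ observations.

**The limit.** On an expander, any assignment leaves only $O(n/J)$ units with a treated share far from the overall share. These units must cover about $J$ counts. Most counts therefore receive only $O(n/J^2)$ observations.

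## 3 Set up and identification

### 3.1 Interference, dependence and welfare

The network is a fixed undirected graph with adjacency matrix $A$ and maximum degree $J$. If it is random, all quantities are understood conditionally on it. Unit $i$ has neighbors $N_i$, and we write

$$
\bar N_i=N_i\cup\{i\},\qquad h_i=|\bar N_i|,\qquad h=J+1.
$$

Outcomes are measured for the units $1,\dots,n$, whose neighbors need not be in the sample. Each unit $u$ has a treatment $D_u\in\{0,1\}$ and characteristics $X_u\in\mathcal X$ available to the policymaker. The vector $Z_i$ collects the covariates of $i$ and of its neighbors, including $(X_u)_{u\in\bar N_i}$.

**Assumption 3.1** (Anonymous interference)**.** Unit $i$ has a potential outcome $Y_i(a)$ for each exposure $a=(d,s)\in\mathcal E_i=\{0,1\}\times\{0,\dots,|N_i|\}$. We observe $Y_i=Y_i(D_i,S_i^D)$, where $S_i^D=\sum_{u\in N_i}D_u$.

**Assumption 3.2** (Local dependence)**.** Let $V_i=(Z_i,(Y_i(a))_{a\in\mathcal E_i})$. For some $M\ge0$, the vectors $V_i$ of any set of sampled units at pairwise distance greater than $M$ are mutually independent.

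Viviano (2020) words this condition for pairs of units. We use the joint form, which symmetrization requires and which his June 2021 revision imposes on the unobservables. Let $\nu_i$ be the number of sampled units within distance $M$ of $i$, and let $\chi=\max_i\nu_i\le h^M$.

A policy $\pi:\mathcal X\to\{0,1\}$ in a class $\Pi$ gives unit $i$ the exposure $a_i(\pi)=(\pi(X_i),S_i(\pi))$, where $S_i(\pi)=\sum_{u\in N_i}\pi(X_u)$. Let $W(\pi)$ be its welfare in the target population. Define

$$
\bar W(\pi)=\frac1n\sum_{i=1}^n\mathbb E\big[Y_i(a_i(\pi))\big],\qquad \mathcal K=\sup_{\pi\in\Pi}|W(\pi)-\bar W(\pi)|.
$$

The discrepancy $\mathcal K$ is zero when the target is a fresh draw of the sampled population. The regret of an estimated policy is

$$
\mathcal R(\hat\pi)=\mathbb E\Big[\sup_{\pi\in\Pi}W(\pi)-W(\hat\pi)\Big].
$$

### 3.2 Experiments and design effects

**Definition 3.1** (Experiment)**.** An experiment generates treatments $D$ and weights $w_i(a)\ge0$ from the network, the covariates and a random seed independent of everything else. We require $w_i(a)=0$ unless $a=(D_i,S_i^D)$. We write $\mathbb E_D$ for expectation over the seed, and $\bar w_i(a)=\mathbb E_D[w_i(a)]$.

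The following quantity takes the place of overlap.

**Definition 3.2** (Design effect)**.** An experiment has design effects $\Lambda_1,\dots,\Lambda_n\ge1$, with $\Lambda=\max_i\Lambda_i$, if

$$
\log\mathbb E_D\exp\Big\{\sum_{i=1}^ny_i\big(w_i(a_i)-\bar w_i(a_i)\big)\Big\}\le\sum_{i=1}^n\Lambda_iy_i^2 \tag{3}
$$

for all covariate values, all exposures $a_i\in\mathcal E_i$ and all numbers $|y_i|\le1/\Lambda$.

The condition remains true if the $\Lambda_i$ are increased. When they are all equal, we speak of design effect $\Lambda$.

**Proposition 3.1** (Independent assignment)**.** *Let treatments be independent given the covariates, and let $e_i(a)$ be the conditional probability of exposure $a$.*

*(i) For each $i$, $\min\{e_i(0,0),\,e_i(1,|N_i|)\}\le2^{-h_i}$.*

*(ii) Let $w_i(a)=1\{(D_i,S_i^D)=a\}/e_i^c(a)$ for a working propensity score with $\delta\le e_i^c\le1$. If $e_i/e_i^c\le\kappa$ for some $\kappa\ge1$, the experiment has design effect $h\kappa/\delta$.*

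### 3.3 The priority design

For sampled units $i$ and $j$, define

$$
K_{ij}=\begin{cases}\max\{h_i,h_j\}&\text{if }j\in\bar N_i,\\ |N_i\cap N_j|&\text{otherwise,}\end{cases}
\qquad b_i=\sum_{j=1}^nK_{ij},\qquad\rho_i=\frac1{8b_i}.
$$

The matrix $K$ is symmetric and depends only on the neighbor lists of sampled units. Each of its two cases contributes at most $h^2$ to $b_i$, so $h_i\le b_i\le2h^2$.

A *request* is a triple $r=(i,d,s)$ with $i\le n$ and $(d,s)\in\mathcal E_i$. Its unit is $i(r)=i$, and its *slack* is

$$
\tau_r=1+\min\{s,\,|N_i|-s\}\le h_i.
$$

Order all requests by increasing $\tau_r/b_{i(r)}$, breaking ties in a fixed way. Write $q\prec r$ if $q$ comes before $r$.

**Algorithm 1: Priority Design**

1. For each request $r$, independently draw $B_r\sim\text{Bernoulli}(\rho_{i(r)})$.
2. Compute the load $L_r=\sum_{q\prec r}K_{i(r)i(q)}B_q$. Grant $r$ if $B_r=1$ and $L_r<\tau_r$.
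3. Visit the granted requests in order. For $r=(i,d,s)$, set $D_i=d$. Then assign all still unassigned neighbors of $i$ so that exactly $s$ neighbors are treated in total.
4. Leave all remaining units untreated.

The weight attached to $r=(i,d,s)$ is

$$
w_i(d,s)=\frac{B_r\,\phi_r}{\rho_i\,\mu_r},\qquad\phi_r=\Big(1-\frac{L_r}{\tau_r}\Big)_+,\qquad\mu_r=\mathbb E_D[\phi_r]. \tag{4}
$$

The factor $\phi_r$ declines gradually with the load. This limits the influence of any one request on the weights of later ones.

**Theorem 3.2** (Identification and design effect)**.** *On every network, Step 3 is feasible and each granted request is realized. Every exposure of unit $i$ has probability at least $1/(16b_i)$, and $\bar w_i(a)=1$ for all $i$ and $a$. The experiment has design effects*

$$
\Lambda_i=36\,b_i+\frac{18}{b_i}\sum_{j=1}^nK_{ij}b_j\ \le\ 54\max_jb_j\ \le\ 108\,h^2 .
$$

## 4 Empirical welfare maximization

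### 4.1 Welfare estimation

Let $m_i(a)=\mathbb E[Y_i(a)\mid Z_i]$. Let $m_i^c(a)$ be a fixed working model for it. This is a function of $Z_i$ that may be misspecified, and it may be zero. Write $[y]_T=\max\{-T,\min\{y,T\}\}$ and define

$$
g_i(a)=m_i^c(a)+w_i(a)\big[Y_i-m_i^c(a)\big]_T,\qquad W_n(\pi)=\frac1n\sum_{i=1}^ng_i(a_i(\pi)). \tag{5}
$$

The estimated policy $\hat\pi$ is any measurable maximizer of $W_n$ over $\Pi$. This is the doubly robust NEWM criterion, with general weights and clipped residuals.

**Assumption 4.1.** The following hold.

(TC) The variables $R_i=\max_a\{|Y_i(a)|+|m_i^c(a)|\}$ satisfy $\mathbb E[R_i^3]\le\Gamma^3$ for a known $\Gamma>0$.

(VC) The class $\Pi$ has VC dimension $v$, with $1\le v<\infty$. It has a countable subclass of which every policy is a pointwise sequential limit.

The second part of (VC) only ensures that suprema are measurable. Throughout, $C$ and $c$ denote positive universal constants.

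### 4.2 Oracle analysis

**Theorem 4.1** (Oracle regret for general experiments)**.** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let the experiment have design effect $\Lambda$. Suppose that each $\bar w_i(a)$ is a function of $Z_i$ bounded by $\kappa\ge1$, and that either $\bar w\equiv1$ or $m^c=m$. Set*

$$
x=\frac{\Lambda v\log(eh\Lambda)}n,\qquad T=\Gamma x^{-1/4}.
$$

*Then*

$$
\mathcal R(\hat\pi)\le C\kappa\,\Gamma\sqrt{\frac{(\Lambda+\chi)\,v\log(eh\Lambda)}n}+2\mathcal K .
$$

By Proposition 3.1, the experiments in Viviano (2020) satisfy these conditions with $\kappa=1/\delta$, and with $\kappa=1$ when the propensity score is correct. Theorem 4.1 therefore gives his doubly robust $\sqrt{v/n}$ guarantee for the clipped criterion. Clipping has no effect if $R_i\le\Gamma$ and $x\le1$.

Combining Theorems 3.2 and 4.1 gives the main result.

**Theorem 4.2** (Regret without an overlap condition)**.** *Let Assumptions 3.1, 3.2 and 4.1 hold. Use Algorithm 1, the weights (4), and $T$ as in Theorem 4.1 with $\Lambda=108h^2$. Then, on every network,*

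$$
\mathcal R(\hat\pi)\le C\,\Gamma\sqrt{\frac{(h^2+\chi)\,v\log(eh)}n}+2\mathcal K .
$$

*In particular, (2) holds when $M\le2$.*

For $M\le2$, the first term vanishes whenever $vJ^2\log J=o(n)$. Degrees may therefore grow almost as fast as $\sqrt{n/v}$.

**Remark 1** (Arbitrary dependence)**.** Suppose that $R_i\le\Gamma$ and that the objective is the realized welfare $n^{-1}\sum_iY_i(a_i(\pi))$ of the sampled units. Conditioning on all the $V_i$ makes them constants, so Assumption 3.2 holds with $M=0$. The bound (2) then holds with $\mathcal K=0$, whatever the dependence among units.

### 4.3 Minimax lower bounds

In this subsection the network is $J$-regular with $n$ units, all of them sampled. Let $\mathcal P$ be the set of distributions with binary outcomes that satisfy Assumptions 3.1 and 3.2 with $M=2$. We take $W=\bar W$. A *rule* is any possibly randomized map from the data to a policy.

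Let $X=(G,U)\in\{1,\dots,v\}\times(0,1]$. Consider the policies that use a separate eligibility cutoff in each of $v$ groups:

$$
\Pi_v=\big\{\pi_t(G,U)=1\{U\le t_G\}:\ t\in[0,1]^v\big\}.
$$

This class has VC dimension $v$.

**Theorem 4.3** (Minimax regret over all experiments)**.** *Let $J\ge3$, $v\ge1$ and $\Pi=\Pi_v$. Suppose that*

$$
\|Az\|\le3\sqrt J\,\|z\|\quad\text{for all }z\in\mathbb R^n\text{ with }\textstyle\sum_iz_i=0. \tag{6}
$$

*Then*

$$
c\min\Big\{1,\ J\sqrt{\frac{v\log J}n}\Big\}\le\inf_{\text{experiment, rule}}\ \sup_{P\in\mathcal P}\mathcal R(\hat\pi)\le C\min\Big\{1,\ J\sqrt{\frac{v\log J}n}\Big\}.
$$

For fixed $J\ge3$, a random $J$-regular network satisfies (6) with probability tending to one as $n$ grows (Friedman, 2008). The infimum includes experiments tailored to the covariates and to $\Pi_v$. The lower bound uses independent unobservables, so it does not rely on correlated noise.

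**Theorem 4.4** (The cost of independent assignment)**.** *Take any $J$-regular network and any class $\Pi$ containing both constant policies. If treatments are independent given the covariates, then every rule satisfies*

$$
\sup_{P\in\mathcal P}\mathcal R(\hat\pi)\ge\frac1{56}\min\Big\{1,\sqrt{\frac{2^{J+1}}n}\Big\}.
$$

The treatment probabilities in Theorem 4.4 may differ across units and may depend on the whole network.

## 5 Computation

The load $L_r$ is a sum of at most $2h^3$ independent integer variables that are not identically zero. To find $\mu_r$, we need its distribution only on $\{0,\dots,\tau_r-1\}$. Successive convolution gives this in $O(h^4)$ operations, so the design and its weights are computable in polynomial time.

The criterion (5) is a sum of known coefficients $g_i(d,s)$ evaluated at the exposures of the policy. The mixed-integer linear program in Section 5 of Viviano (2020) therefore applies with these coefficients.

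## 6 Extension: unbounded degree

The design adapts to each neighborhood, so a few large neighborhoods need not determine the regret. Following Remark 2 of Viviano (2020), we discard the outcomes of highly connected units while keeping their spillovers on others. Let

$$
\beta=\frac1n\sum_{i=1}^n(b_i^3+\nu_i^3),\qquad\mathcal S=\{i:\ b_i\le(n/v)^{1/6}\}.
$$

**Theorem 6.1.** *Let Assumptions 3.1, 3.2 and 4.1 hold. Run Algorithm 1 with $\mathcal S$ as the sample, and let $\hat\pi$ maximize $\sum_{i\in\mathcal S}g_i(a_i(\pi))$ with $T=\Gamma(n/v)^{1/4}$. Then*

$$
\mathcal R(\hat\pi)\le C\beta\,\Gamma\sqrt{v/n}+2\mathcal K .
$$

When $\beta$ stays bounded, the rate in (1) thus holds with neither an overlap condition nor a bound on the degree. We do not claim that this moment condition is the weakest possible.

## 7 Conclusions

Under anonymous interference, the exponential cost of learning a policy is a consequence of independent assignment. Serving extreme exposures first reduces the required sample size to order $vJ^2\log J/\epsilon^2$ under two-step dependence. On expanders, no experiment improves this order in the worst case.

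The gain requires control of the experiment and does not apply to data already collected. We have also not optimized constants. The guaranteed exposure probability $1/(32h^2)$ exceeds $2^{-h}$ only for $J\ge12$. Determining the best design for each particular network remains open.

## Appendix A Notation and Standard Results

Color the sampled units greedily so that any two within distance $M$ have different colors. Unit $i$ receives a color in $\{1,\dots,\nu_i\}$. Let $\mathcal C_1,\dots,\mathcal C_\chi$ be the color classes. By Assumption 3.2, the $V_i$ are independent within each class. This device follows Janson (2004) and Viviano (2020).

For a parameter $H\ge1$, put

$$
\ell_i=\log H+\frac{h_i}H,\qquad\ell^*=\log\Big(e+\frac ev\sum_{i=1}^nh_i\Big).
$$

The choice $H=h$ gives $\ell_i\le\log(eh)$, and $H=1$ gives $\ell_i=h_i$. We use the following known facts.

**(F1)** For any probability measure $Q$ and $\epsilon\in(0,1]$, some subset of $\Pi$ of size at most $e(v+1)(2e/\epsilon)^v$ approximates every policy within $\epsilon$ in the distance $Q(\pi\ne\pi')$ (Haussler, 1995). By Sauer's lemma, $\Pi$ has at most $(e+ep/v)^v$ restrictions to any $p$ points.

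**(F2)** For independent processes $f_i$ and independent random signs $\sigma_i$,

$$
\mathbb E\sup_\pi\Big|\sum_i\big(f_i(\pi)-\mathbb Ef_i(\pi)\big)\Big|\le2\,\mathbb E\sup_\pi\Big|\sum_i\sigma_if_i(\pi)\Big|
$$

(van der Vaart and Wellner, 1996, Section 2.3).

**(F3)** Let $f_i\ge0$ be functions of independent variables, with each variable entering at most $h$ of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^h)^{1/h}$ (Finner, 1992).

**(F4)** If $\mathrm{KL}(P_+\|P_-)\le1/2$, Pinsker's inequality gives $\mathbb E_+[1-f]+\mathbb E_-[f]\ge1/2$ for every statistic $f\in[0,1]$. If $\omega$ is uniform on a finite set $\Omega$ and the data have law $P_\omega$, Fano's inequality gives

$$
\Pr(\hat\omega\ne\omega)\ge1-\frac{|\Omega|^{-1}\sum_\omega\mathrm{KL}(P_\omega\|P_0)+\log2}{\log|\Omega|}
$$

for every estimator $\hat\omega$ and every law $P_0$. See Tsybakov (2009, Chapter 2).

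We also use two elementary bounds. The divergence of Bernoulli$(p)$ from Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$. And since $e^z\le1+z+z^2$ on $[-1,1]$,

$$
\mathbb Ee^\zeta\le\exp(\mathbb E\zeta^2)\quad\text{if }\mathbb E\zeta=0\text{ and }|\zeta|\le1. \tag{7}
$$

## Appendix B Auxiliary Lemmas

The first lemma is a version of the standard chaining bound for Bernstein-type increments.

**Lemma B.1.** *Fix the covariates and numbers $\alpha_i\ge0$ and $K_0\ge0$. Let $\xi(\pi)$ be a process that depends on $\pi$ only through $(a_i(\pi))_i$. Suppose that, whenever $|\lambda|K_0\le1$,*

$$
\log\mathbb Ee^{\lambda\xi(\pi)}\le\lambda^2\sum_i\alpha_i,\qquad
\log\mathbb Ee^{\lambda(\xi(\pi)-\xi(\pi'))}\le\lambda^2\sum_i\alpha_i1\{a_i(\pi)\ne a_i(\pi')\}.
$$

*Then*

$$
\mathbb E\sup_{\pi\in\Pi}|\xi(\pi)|\le C\sqrt{v\sum_i\alpha_i\ell_i}+CK_0\,v\,\ell^* .
$$

*Proof.* Suppose that $\zeta_1,\dots,\zeta_N$ satisfy $\log\mathbb Ee^{\lambda\zeta_j}\le\lambda^2\sigma^2$ whenever $|\lambda|K_0\le1$. Jensen's inequality gives $\mathbb E\max_j|\zeta_j|\le\lambda^{-1}\log(2N)+\lambda\sigma^2$ for each such $\lambda>0$. Optimizing over $\lambda$,

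$$
\mathbb E\max_j|\zeta_j|\le2\sigma\sqrt{\log(2N)}+2K_0\log(2N). \tag{8}
$$

Let $\Sigma=\sum_i\alpha_i$, which we may assume is positive. Put $\Sigma'=\sum_ih_i\alpha_i$ and $\ell=\log(e\Sigma'/\Sigma)\ge1$. Let $Q$ be the probability measure that places mass $\alpha_i/\Sigma'$ on $X_u$ for each pair $(i,u)$ with $u\in\bar N_i$. Then

$$
d(\pi,\pi'):=\sum_i\alpha_i1\{a_i(\pi)\ne a_i(\pi')\}\le\Sigma'\,Q(\pi\ne\pi').
$$

Let $k^*$ be the least $k\ge0$ with $2^k\ell\ge\ell^*$. For $k<k^*$, let $\Pi_k$ be the subset given by (F1) with $\epsilon=e^{-2^k\ell}$. Let $\Pi_{k^*}$ contain one policy for each restriction to the points $X_u$ with $u\in\bigcup_i\bar N_i$. By (F1),

$$
\log(2|\Pi_k|)\le Cv\min\{2^k\ell,\ell^*\},\qquad0\le k\le k^*.
$$

Each $\pi$ has approximations $\pi_k\in\Pi_k$ with

$$
d(\pi,\pi_k)\le\Sigma'e^{-2^k\ell}\le\Sigma e^{-2^k},\qquad \xi(\pi_{k^*})=\xi(\pi).
$$

Write $\xi(\pi)=\xi(\pi_0)+\sum_{k=1}^{k^*}(\xi(\pi_k)-\xi(\pi_{k-1}))$. At level $k\ge1$ there are at most $|\Pi_k||\Pi_{k-1}|$ increments, each with $d(\pi_k,\pi_{k-1})\le2\Sigma e^{-2^{k-1}}$. Applying (8) at every level gives

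$$
\mathbb E\sup_\pi|\xi(\pi)|\le C\sum_{k=0}^{k^*}\Big(\sqrt{\Sigma e^{-2^{k-1}}v2^k\ell}+K_0v\min\{2^k\ell,\ell^*\}\Big)\le C\sqrt{v\Sigma\ell}+CK_0v\ell^* .
$$

Finally, apply $\log(ez)\le z$ with $z=\Sigma'/(H\Sigma)$. This gives $\Sigma\ell\le\Sigma\log H+\Sigma'/H=\sum_i\alpha_i\ell_i$. □

**Lemma B.2.** *Let Assumptions 3.1, 3.2 and 4.1 hold. Let the experiment have design effects $\Lambda_i$, and let $\bar w$ and $m^c$ satisfy the conditions of Theorem 4.1. For all $T>0$ and $H\ge1$,*

$$
n\,\mathbb E\sup_\pi|W_n(\pi)-\bar W(\pi)|\le C\Gamma\sqrt{v\sum_i\Lambda_i\ell_i}+C\Lambda Tv\ell^*+C\kappa\Gamma\sum_{k=1}^\chi\sqrt{v\sum_{i\in\mathcal C_k}\ell_i}+\frac{n\kappa\Gamma^3}{T^2}. \tag{9}
$$

*Proof.* Let $y_i(a)=[Y_i(a)-m_i^c(a)]_T$, so that $|y_i(a)|\le\min\{R_i,T\}$. The weight $w_i(a)$ vanishes unless $a$ is realized, so $g_i(a)=m_i^c(a)+w_i(a)y_i(a)$. Put $\bar g_i(a)=m_i^c(a)+\bar w_i(a)y_i(a)$. We bound three errors.

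*Randomization error.* Condition on all covariates and potential outcomes, and let

$$
\xi(\pi)=\sum_i(g_i-\bar g_i)(a_i(\pi)).
$$

The increment $\xi(\pi)-\xi(\pi')$ is the difference of two sums of the form in (3), both over $I=\{i:a_i(\pi)\ne a_i(\pi')\}$. By Cauchy–Schwarz and (3),

$$
\log\mathbb E_De^{\lambda(\xi(\pi)-\xi(\pi'))}\le4\lambda^2\sum_{i\in I}\Lambda_iR_i^2\qquad\text{for }|\lambda|\le\frac1{2\Lambda T}.
$$

The corresponding bound for $\xi(\pi)$ follows directly from (3). Apply Lemma B.1 with $\alpha_i=4\Lambda_iR_i^2$ and $K_0=2\Lambda T$. Then take expectations, using Jensen's inequality and $\mathbb ER_i^2\le\Gamma^2$. This gives the first two terms of (9).

*Sampling error.* The process $f_i(\pi)=\bar g_i(a_i(\pi))$ is a function of $V_i$, and $|f_i|\le2\kappa R_i$. Apply (F2) within $\mathcal C_k$. Given the $V_i$, the signed sum satisfies Lemma B.1 with $\alpha_i=8\kappa^2R_i^21\{i\in\mathcal C_k\}$ and $K_0=0$. Taking expectations and summing over $k$ gives the third term.

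*Bias.* Without clipping, we would have

$$
\bar g_i(a)-Y_i(a)=(\bar w_i(a)-1)(Y_i(a)-m_i^c(a)).
$$

This has mean zero given $Z_i$ if either $\bar w\equiv1$ or $m^c=m$. Since $a_i(\pi)$ is a function of $Z_i$, only the clipping creates bias:

$$
|\mathbb Ef_i(\pi)-\mathbb EY_i(a_i(\pi))|\le\kappa\,\mathbb E[R_i1\{R_i>T\}]\le\kappa\Gamma^3/T^2.
$$

Summing over $i$ gives the last term. □

## Appendix C Identification and Design Effects

**Proof of Proposition 3.1.** Let $p_u$ be the conditional treatment probability of unit $u$. Part (i) follows from

$$
e_i(0,0)\,e_i(1,|N_i|)=\prod_{u\in\bar N_i}p_u(1-p_u)\le4^{-h_i}.
$$

For (ii), let $|y_i|\le\delta/(h\kappa)$ and $\zeta_i=y_i(w_i(a_i)-\bar w_i(a_i))$. Since $0\le w_i\le1/\delta$ and $\bar w_i\le\kappa$, we have $|h\zeta_i|\le1$ and $\mathbb E_D\zeta_i^2\le\kappa y_i^2/\delta$. Each treatment enters at most $h$ of the $\zeta_i$. By (F3) and (7),

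$$
\log\mathbb E_De^{\sum_i\zeta_i}\le\frac1h\sum_i\log\mathbb E_De^{h\zeta_i}\le\frac{h\kappa}\delta\sum_iy_i^2.\qquad\square
$$

**Proof of Theorem 3.2.**

*Step 1: feasibility.* Let $r=(i,d,s)$ be granted. If $j\in\bar N_i$, then $K_{ij}\ge h_i\ge\tau_r>L_r$. So no earlier granted request belongs to a unit in $\bar N_i$. A request of unit $j$ assigns treatments only within $\bar N_j$. Hence $i$ is still unassigned when $r$ is visited.

An earlier granted request of a unit $j\notin\bar N_i$ assigns at most $|N_i\cap N_j|=K_{ij}$ neighbors of $i$. The number of neighbors already assigned is therefore at most

$$
L_r\le\tau_r-1=\min\{s,\,|N_i|-s\}.
$$

At most $s$ of them are treated, and at most $|N_i|-s$ are untreated. The remaining neighbors can thus be assigned so that the total is exactly $s$. All of $\bar N_i$ is then assigned, and later steps do not change it.

A positive weight in (4) implies that the request was granted. So the weights satisfy Definition 3.1.

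*Step 2: expected loads.* Slacks are positive integers, and each unit has at most four requests with a given slack. Let $r$ be a request of unit $i$. If a request $q$ of unit $j$ precedes $r$, then $\tau_q\le\tau_rb_j/b_i$. Therefore

$$
\#\{q\prec r:\ i(q)=j\}\le4\tau_r\,b_j/b_i. \tag{10}
$$

It follows that

$$
\mathbb E_DL_r\le\sum_jK_{ij}\cdot\frac1{8b_j}\cdot\frac{4\tau_rb_j}{b_i}=\frac{\tau_r}2,
$$

and so $\mu_r\ge1/2$. The variable $B_r$ is independent of $L_r$, which gives $\bar w_i(d,s)=1$. Since $\phi_r\le1\{L_r<\tau_r\}$, the request is granted with probability at least $\rho_i\mu_r\ge1/(16b_i)$.

*Step 3: the influence of one request.* Fix exposures $a_i$ and numbers $|y_i|\le1/\Lambda$. Let $r_i=(i,a_i)$ and $F=\sum_iy_iw_i(a_i)$. Reveal the variables $B_q$ in priority order. By independence, the Doob martingale of $F$ gives

$$
F-\mathbb E_DF=\sum_q(B_q-\rho_{i(q)})\,\gamma_q,
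$$

where

$$
\gamma_q=\mathbb E_D[F\mid(B_p)_{p\prec q},\,B_q=1]-\mathbb E_D[F\mid(B_p)_{p\prec q},\,B_q=0].
$$

Let $j=i(q)$. We bound the effect of $B_q$ on the conditional mean of $w_i(a_i)$ in three cases.

- If $r_i\prec q$, there is no effect.
- If $r_i=q$, the effect is $\phi_q/(\rho_j\mu_q)\le16b_j$.
- If $q\prec r_i$, integrating out $B_{r_i}$ leaves the conditional mean of $\phi_{r_i}/\mu_{r_i}$. Switching $B_q$ changes $L_{r_i}$ by $K_{ij}$. The effect is therefore at most $2K_{ij}/\tau_{r_i}$ in absolute value.

Thus $|\gamma_q|\le\sum_ic_{qi}|y_i|$, with the nonrandom coefficients

$$
c_{qi}=16b_i\,1\{q=r_i\}+\frac{2K_{i,i(q)}}{\tau_{r_i}}\,1\{q\prec r_i\}.
$$

*Step 4: summing the influences.* By the symmetry of $K$, and by (10),

$$
\sum_ic_{qi}\le18\,b_{i(q)},\qquad\sum_qc_{qi}\le16b_i+\frac8{b_i}\sum_jK_{ij}b_j .
$$

The first bound and $\Lambda\ge36\max_jb_j$ give $|\gamma_q|\le1$. By Cauchy–Schwarz and both bounds,

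$$
\sum_q\rho_{i(q)}\Big(\sum_ic_{qi}|y_i|\Big)^2\le\frac{18}8\sum_q\sum_ic_{qi}y_i^2\le\sum_i\Lambda_iy_i^2 .
$$

Given the past, the $q$th martingale difference is bounded by one and has variance at most $\rho_{i(q)}(\sum_ic_{qi}|y_i|)^2$. Applying (7) conditionally to each difference in turn proves (3). The upper bounds on $\Lambda_i$ follow from $\sum_jK_{ij}=b_i\le2h^2$. □

## Appendix D Regret Bounds

Because $\hat\pi$ maximizes $W_n$, the usual comparison of Kitagawa and Tetenov (2018) gives

$$
\mathcal R(\hat\pi)\le2\,\mathbb E\sup_\pi|W_n(\pi)-\bar W(\pi)|+2\mathcal K. \tag{11}
$$

Since $|\bar W|\le\Gamma$, we also have the trivial bound $\mathcal R(\hat\pi)\le2\Gamma+2\mathcal K$.

**Proof of Theorem 4.1.** If $x>1$, the trivial bound suffices. Let $x\le1$ and $\ell_0=\log(eh\Lambda)$. Since $\sum_ih_i/v\le hn/v=h\Lambda\ell_0/x$, we have $\ell^*\le C\ell_0\log(e/x)$.

Apply Lemma B.2 with $H=h$. After division by $n$, its four terms are at most

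$$
C\Gamma\sqrt x,\qquad C\Gamma x^{3/4}\log(e/x),\qquad C\kappa\Gamma\sqrt{\chi v\ell_0/n},\qquad\kappa\Gamma\sqrt x .
$$

The third uses $\sum_k\sqrt{|\mathcal C_k|}\le\sqrt{\chi n}$. The second is at most $C\Gamma\sqrt x$. The result follows from (11). □

**Proof of Theorem 4.2.** By Theorem 3.2, Theorem 4.1 applies with $\kappa=1$ and $\Lambda=108h^2$. For this choice, $\log(eh\Lambda)\le C\log(eh)$. If $M\le2$, then $\chi\le h^2$. □

**Proof of Theorem 6.1.** By the trivial bound, we may assume $v\le n$. Inequality (11) holds with $W_n(\pi)=n^{-1}\sum_{i\in\mathcal S}g_i(a_i(\pi))$. By Markov's inequality, at most $\beta\sqrt{nv}$ units lie outside $\mathcal S$. Their contribution to $n\bar W(\pi)$ is at most $\beta\Gamma\sqrt{nv}$ in absolute value.

Apply Lemma B.2 to the sample $\mathcal S$ with $H=1$ and $\kappa=1$. The row sums of $K$ for this sample are $b_i'=\sum_{j\in\mathcal S}K_{ij}$, and $h_i\le b_i'\le b_i$. We show that each term of (9) is at most $C\beta\Gamma\sqrt{nv}$.

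For the first term, Theorem 3.2 and the symmetry of $K$ give

$$
\sum_{i\in\mathcal S}\Lambda_ih_i\le\sum_{i\in\mathcal S}\Lambda_ib_i'=54\sum_{i\in\mathcal S}(b_i')^2\le54\,n\beta .
$$

For the second, $\Lambda\le54(n/v)^{1/6}$ and $\sum_ih_i\le n\beta$. Hence

$$
\Lambda Tv\ell^*\le54\,\Gamma v(n/v)^{5/12}\log(2e\beta n/v)\le C\beta\Gamma\sqrt{nv}.
$$

For the third, recall that $k\le\nu_i$ for $i\in\mathcal C_k$. By Cauchy–Schwarz and $\nu_i^2b_i\le\nu_i^3+b_i^3$,

$$
\sum_k\sqrt{\sum_{i\in\mathcal C_k}h_i}\le\Big(\sum_kk^{-2}\Big)^{1/2}\Big(\sum_i\nu_i^2b_i\Big)^{1/2}\le C\sqrt{n\beta}.
$$

The fourth term is at most $\Gamma\sqrt{nv}$. Since $\beta\ge1$, the result follows. □

## Appendix E Lower Bounds

Throughout, $\eta_1,\dots,\eta_n$ are independent uniform variables on $[0,1]$, independent of the covariates. For $\epsilon\le1/4$, the divergence of Bernoulli$(\frac12+\epsilon)$ from Bernoulli$(\frac12-\epsilon)$ is at most $22\epsilon^2$. Its divergence from Bernoulli$(\frac12)$ is at most $4\epsilon^2$.

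### E.1 Proof of Theorem 4.3

The upper bound follows from Theorem 4.2 with $m^c=0$ and $\Gamma=1$, and from $\mathcal R\le1$.

For the lower bound, fix an experiment and a rule. Let the $X_u=(G_u,U_u)$ be independent and uniform, and let $Z_i=(X_u)_{u\in\bar N_i}$. In the distributions below, $V_i$ is a function of $(Z_i,\eta_i)$. They therefore belong to $\mathcal P$. Steps 1 to 4 treat $J\ge1024$, and Step 5 treats smaller degrees.

*Step 1: a family of distributions.* For $t\in[0,7/8]^v$, let $I_i(t)$ indicate that some neighbor of $i$ narrowly misses its cutoff:

$$
I_i(t)=1\{0<U_u-t_{G_u}\le6/J\ \text{ for some }u\in N_i\}.
$$

Then $\Pr(I_i(t)=0)=(1-6/J)^J\le e^{-6}$. For $\epsilon\le1/4$, define $P_t$ by

$$
Y_i(d,s)=1\Big\{\eta_i\le\tfrac12+\epsilon\,I_i(t)\,1\{s=S_i(\pi_t)\}\Big\}.
$$

Let $\Delta(\pi,\pi')=\Pr(S_1(\pi)\ne S_1(\pi'))$, which is a pseudometric on policies. Under $P_t$, every policy $\pi$ satisfies

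$$
W(\pi_t)-W(\pi)=\epsilon\Pr\big(I_1(t)=1,\ S_1(\pi)\ne S_1(\pi_t)\big)\ge\epsilon\big(\Delta(\pi,\pi_t)-e^{-6}\big). \tag{12}
$$

*Step 2: a separated prior.* Consider words of length $v$ over the alphabet $\{0,1/J,\dots,\lfloor J/8\rfloor/J\}$, which has $p\ge J/8$ letters. At most $2^vp^{v/2}$ words differ from a given word in fewer than $v/2$ places. Greedy selection therefore gives a set $\Omega$ of words that differ pairwise in at least $v/2$ places, with

$$
|\Omega|\ge(\sqrt p/2)^v\ge J^{v/4}\ge4 .
$$

Draw $\theta$ uniformly on $[0,3/4]$ and $\omega$ uniformly on $\Omega$, independently. Set $t=\theta\mathbf 1+\omega$.

Fix $\theta$. Two different words give policies that disagree on a set of probability at least $1/(2J)$. So they disagree on some neighbor of unit 1 with probability at least $1-e^{-1/2}$. Given that there are $k\ge1$ such neighbors, the difference in counts is a sum of $k$ independent, identically distributed signs. This sum is never zero for odd $k$. For even $k$, it is zero with probability at most $\binom k{k/2}2^{-k}\le1/2$. Hence

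$$
\Delta(\pi_{\theta\mathbf 1+\omega},\pi_{\theta\mathbf 1+\omega'})\ge\tfrac12(1-e^{-1/2})>\tfrac16\qquad\text{for }\omega\ne\omega'. \tag{13}
$$

*Step 3: few outcomes are informative.* Let $\mathcal F$ collect the covariates, the seed and any randomization used by the rule. It determines $D$ and is independent of $(\theta,\omega)$. Given $\mathcal F$ and $t$, the observed outcomes are independent. They are fair coins, except for

$$
n(t)=\sum_iI_i(t)\,1\{S_i^D=S_i(\pi_t)\}
$$

of them, which have mean $\frac12+\epsilon$. Their divergence from $n$ fair coins is at most $4\epsilon^2n(t)$.

Let $\bar D$ and $\bar t$ be the averages of the coordinates of $D$ and $t$. The event $E=\{|\theta-\bar D|\ge1/4\}$ has probability at least $1/3$, and on it $|\bar t-\bar D|\ge1/8$. On $E$, every unit counted in $n(t)$ therefore satisfies at least one of

$$
\text{(a) }\ |S_i^D-J\bar D|\ge J/16,\qquad\text{(b) }\ |S_i(\pi_t)-J\bar t|\ge J/16 .
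$$

By (6),

$$
\sum_i(S_i^D-J\bar D)^2=\|A(D-\bar D\mathbf 1)\|^2\le9Jn/4 .
$$

So at most $576n/J$ units satisfy (a), and this set is determined by $\mathcal F$.

Fix such a unit, and condition on $(\mathcal F,\omega)$. Let $z_1\le\dots\le z_J$ be the ordered values of $U_u-\omega_{G_u}$ for $u\in N_i$, and let $s=S_i^D$. The unit is counted in $n(t)$ only if $s<J$ and $\theta\in[z_{s+1}-6/J,\ z_{s+1})$. This has conditional probability at most $8/J$.

Given $t$, the count $S_i(\pi_t)$ is Binomial$(J,\bar t)$. By Hoeffding's inequality, (b) has probability at most $2e^{-J/128}$. Combining the two cases,

$$
\mathbb E[n(t)1_E]\le\frac{576n}J\cdot\frac8J+2ne^{-J/128}\le\frac{C_1n}{J^2} \tag{14}
$$

for a universal constant $C_1$.

*Step 4: Fano's inequality.* Let $\hat\omega$ minimize $\Delta(\hat\pi,\pi_{\theta\mathbf 1+\omega'})$ over $\omega'\in\Omega$. By (13), $\hat\omega\ne\omega$ implies $\Delta(\hat\pi,\pi_t)\ge1/12$.

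Apply (F4) conditionally on $(\mathcal F,\theta)$, with $P_0$ the law of $n$ fair coins. Multiply by $1_E$, which is determined by $(\mathcal F,\theta)$, and take expectations. Using $|\Omega|\ge4$ and (14),

$$
\Pr(\hat\omega\ne\omega)\ge\frac{\Pr(E)}2-\frac{4\epsilon^2\,\mathbb E[n(t)1_E]}{\log|\Omega|}\ge\frac16-\frac{16C_1\epsilon^2n}{vJ^2\log J}.
$$

Take $\epsilon=c\min\{1,J\sqrt{v\log J/n}\}$, with $c\le1/4$ and $16C_1c^2\le1/12$. Then $\mathbb E\Delta(\hat\pi,\pi_t)\ge1/144$. By (12), the regret averaged over the prior is at least

$$
\epsilon\,(1/144-e^{-6})\ge\epsilon/288 .
$$

Some $P_t$ has regret at least this large.

*Step 5: small degrees.* For $3\le J<1024$, it suffices to prove the bound $c\min\{1,\sqrt{v/n}\}$. We use the standard hypercube argument. Let $\epsilon=\frac17\min\{1,\sqrt{v/n}\}$. For $\sigma\in\{-1,1\}^v$, set

$$
Y_i(d,s)=1\{\eta_i\le\tfrac12+\epsilon\,d\,\sigma_{G_i}\}.
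$$

Let $f_g(\pi)=\Pr(\pi(X)=1\mid G=g)$. The regret of $\pi$ equals

$$
\frac\epsilon v\sum_{g=1}^v\big|f_g(\pi)-1\{\sigma_g=1\}\big|.
$$

Changing $\sigma_g$ affects only the units of group $g$, whose expected number is $n/v$. The divergence between the two laws of the data is thus at most $22\epsilon^2n/v\le1/2$. By (F4), each absolute difference has expectation at least $1/4$ when $\sigma$ is uniform. The average regret is therefore at least $\epsilon/4$. □

### E.2 Proof of Theorem 4.4

Take nonrandom covariates, with $Z_i$ recording the label $i$. By Proposition 3.1(i), there are an exposure $a^*\in\{(0,0),(1,J)\}$ and a set $I$ of at least $n/2$ units such that $e_i(a^*)\le2^{-h}$ for all $i\in I$. Let $\epsilon=\frac17\min\{1,\sqrt{2^h/n}\}$, and define $P_+$ and $P_-$ by

$$
Y_i(a)=1\big\{\eta_i\le\tfrac12\pm\epsilon\,1\{i\in I,\ a=a^*\}\big\}.
$$

The two laws differ only in the outcomes of units in $I$ that receive exposure $a^*$. The expected number of these units is at most $n2^{-h}$. The divergence between the laws of the data is therefore at most $22\epsilon^2n2^{-h}\le1/2$.

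Let $f(\pi)$ be the fraction of units in $I$ with $a_i(\pi)=a^*$. One constant policy has $f=1$ and the other has $f=0$. The regret of $\pi$ is thus $\epsilon(|I|/n)(1-f(\pi))$ under $P_+$ and $\epsilon(|I|/n)f(\pi)$ under $P_-$. By (F4), the two expected regrets sum to at least $\epsilon/4$. One of them is at least $\epsilon/8$, which is the stated bound. □
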